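\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\None}{\textsf{None}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Good Policy Identification by Independent Restarts:\\
A Short Proof of the Sample Complexity Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Good Policy Identification (GPI), an agent explores an episodic Markov decision
process and must return a policy of value at least $\mu_0$, or report that there is
none. Li and Cheung state upper bounds on the expected number of episodes needed at
confidence $1-\delta$. When a good policy exists, their coefficient of $\log(1/\delta)$
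is $O(H^2/\Delta^2)$, where $H$ is the horizon and $\Delta$ is the distance from $\mu_0$
to the optimal value. We prove these bounds, in a slightly stronger form, for a simpler
algorithm. The proof has one lemma, and its only probabilistic tools are the
inequalities of Hoeffding and Markov. A change of algorithm is unavoidable: for the
original algorithm, BEE-GPI, we show that the stated bounds omit a $\delta$-independent
term. We also give a short proof for BEE-GPI itself, with that term restored.
\end{abstract}

\section{Introduction}

Most work on pure exploration in Reinforcement Learning asks for a nearly optimal
policy. If a policy only has to meet a known benchmark, the task can be much cheaper,
because a single candidate can be checked by running it, whatever the size of the
environment. Li and Cheung \cite{LC26} formalize this task as Good Policy Identification
(GPI). Their main result (Theorems 1--3 there) states that their algorithm BEE-GPI is
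$\delta$-PAC and that, in the notation defined below,
\begin{align}
\E\tau&=O\Big(\frac{H^2\log\frac1\delta+H^4SA\log\frac{SAH}{\Delta^2}
 +H^4S^2A\log(SAH)}{\Delta^2}\Big),\tag{P}\label{P}\\
\E\tau&=O\Big(\frac{H^4SA}{\Delta^2}\Big[\log\tfrac1\delta+S\log\log\tfrac1\delta
 +\log\tfrac{H^2}{\Delta^2}+S\log\log\tfrac{H^3SA}{\Delta^2}\Big]\Big)\tag{N}\label{N}
\end{align}
on positive and on negative instances, respectively.

\textbf{Main Contributions.} First, we give a $\delta$-PAC algorithm that satisfies
\eqref{P} and \eqref{N} for all parameter values
(Theorems~\ref{thm:pac}--\ref{thm:neg}). The whole proof is Appendix~\ref{app:main}.
The other two contributions concern BEE-GPI, and the first does not depend on them.
Second, we give a short proof that the unmodified BEE-GPI is $\delta$-PAC and satisfies
both bounds up to one additional $\delta$-independent term (Theorem~\ref{thm:bee}).
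Third, we show that \eqref{P} and \eqref{N}, as printed, are false for BEE-GPI
(Theorem~\ref{thm:lower}). The correction does not affect the coefficients of
$\log(1/\delta)$.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbol
$O(\cdot)$ hides absolute constants, and a logarithm inside it is read as at least $1$.
For laws $p,q$ on a finite set, $pf=\sum_sp(s)f(s)$ and
$\TV(p,q)=\max_B\,(p(B)-q(B))$. Thus $|pf-qf|\le H\,\TV(p,q)$ whenever $0\le f\le H$.

\textbf{Problem Formulation.} The model is that of \cite{LC26}. There are $S$ states,
$A$ actions and $H$ rounds, with known rewards $r_h(s,a)\in[0,1]$. After the triple
$x=(h,s,a)$, the next state has an unknown law $p_x$. The unknown initial law is treated
as the transition out of a dummy triple $(0,s_0,a_0)$ with reward $0$. Only the
transitions in rounds $0,\dots,H-1$ matter, so ``triple'' always refers to these rounds.
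There are at most $SAH$ triples, and an episode visits $H$ distinct ones,
$x_0,\dots,x_{H-1}$. Policies are deterministic and Markov. We write $V_h^\pi$ and
$V_h^*$ for the value functions of $\pi$ and of an optimal policy $\pi^*$, and put
$V^\pi=V_0^\pi(s_0)$ and $V^*=V_0^*(s_0)$. The threshold $\mu_0$ is known. We assume
$\mu_0\in[0,H]$, since otherwise no sampling is needed. The gap $\Delta=|V^*-\mu_0|$ is
then at most $H$.

\textbf{Dynamics.} In each episode the agent picks a policy and observes one
trajectory. After $\tau$ episodes it stops and outputs a policy or \None. It may use
internal randomness.

\begin{definition}[Positive and Negative Instances]
An instance is positive if $V^*>\mu_0$, and negative if $V^*<\mu_0$.
\end{definition}

\begin{definition}[$\delta$-PAC]
Let $\delta\in(0,1)$. An algorithm is $\delta$-PAC if, on each such instance, it stops
with a correct output with probability at least $1-\delta$. The correct outputs are the
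policies with $V^\pi\ge\mu_0$ on a positive instance, and \None{} on a negative one.
\end{definition}

\textbf{Objective.} We want a $\delta$-PAC algorithm with small $\E\tau$.

\section{Literature Review}

The closest work is \cite{LC26}, which extends the bandit problem of 1-identification
\cite{DK19,LC25}. From it we keep the central idea: search at a confidence level that
does not depend on $\delta$, and verify only the candidate at level $\delta$. BEE-GPI
builds on BPI-UCRL \cite{Kau21} and shares its data between phases. Its analysis uses
time-uniform KL confidence sets, concentration of visit counts around pseudo-counts, an
iterated-logarithm bound, and conditioning on a random first good phase. None of these
appears in Appendix~\ref{app:main}.

The ingredients that we use instead are known. Drawing a random episode of a low-regret
learner is the usual regret-to-PAC conversion \cite{Jin18}. Feng, Ma and Zhu \cite{FMZ}
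combine it with restarts and a threshold test, to control satisficing regret in bandits.
Optimistic values serve as certificates in \cite{Dann19}. Our oracle is a variant of
UCBVI \cite{Azar17}, with the total variation bound of \cite{Wei03}, doubling updates as
in \cite{JOA10}, and a bonus in the style of MOSS \cite{AB09}. Appendix~\ref{app:bee}
discards small confidence radii, much as the clipping argument of \cite{SJ19} does.

Zamir, Boone, Zurek and Chen \cite{ZBZC26} have already used MOSS-style bonuses in
UCBVI. They bound under-optimism and over-optimism separately in expectation, and they
weight errors by occupancy to avoid a union bound. Lemma~\ref{lem:oracle} has the same
structure. Their variance-aware analysis reaches the minimax regret rate. The bounds
\eqref{P} and \eqref{N} leave room for a much cruder estimate, which we prove directly.

\section{Algorithms and Sample Complexity Upper Bounds}

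\subsection{Algorithm R-GPI}

Restarted GPI (R-GPI, Algorithm~\ref{alg:main}) runs in phases of doubling length. A
phase has three steps of equal length, and each step uses fresh episodes.

\begin{algorithm}[ht]
\caption{Restarted Good Policy Identification (R-GPI)}\label{alg:main}
\begin{algorithmic}[1]
\For{phase $k=1,2,\dots$}
\State Set $T_k=SA2^k$, $\delta_k=\delta/(4k^2)$ and $\rho_k=H\sqrt{\log(1/\delta_k)/T_k}$.
\State \textbf{Propose:} let $\pi_k$ be the policy returned by \textsc{Explore}$(2^k,1)$.
\State \textbf{Verify:} run $\pi_k$ for $T_k$ episodes. If the mean return is at least
$\mu_0+\rho_k$, output $\pi_k$ and stop.
\State \textbf{Refute:} let $U_k$ be the value returned by
\textsc{Explore}$(2^k,\delta_k)$. If $U_k+\epsilon(2^k,\delta_k)<\mu_0$, output \None{}
and stop.
\EndFor
\end{algorithmic}
\end{algorithm}

The oracle \textsc{Explore}$(m,\gamma)$ takes a power of two $m$ and a number
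$\gamma\in(0,1]$. It works as follows.

\textbf{Step 0: Initialization.} Start with no data. Set $T=SAm$ and
$\beta=S+\log(1/\gamma)$. Call $0,1,2,4,8,\dots$ the \emph{levels}. Define the accuracy
of the call and the bonus of each level by
\[
\epsilon(m,\gamma)=H^2\sqrt{\beta/m},\qquad b(0)=1,\qquad
b(n)=\sqrt{\frac{\beta+|\log_2(n/m)|}{n}}\quad(n\ge1).
\]

\textbf{Step 1: Exploration.} Before episode $t\in[T]$, round the number of past visits
to each triple $x$ down to a level $n_x$. Let $\hat p_{x,n}$ be the empirical law of the
first $n$ transitions from $x$ (uniform if $n=0$). Starting from $\overline Q_H=r_H$,
compute backwards, with $x=(h,s,a)$,
\[
\oV_h(s)=\max_a\overline Q_h(s,a),\qquad
\overline Q_h(s,a)=\min\big\{H,\ r_h(s,a)+\hat p_{x,n_x}\oV_{h+1}+Hb(n_x)\big\}.
\]
Play a greedy policy $\pi^t$, and record $U^t=\oV_0(s_0)$.

\textbf{Step 2: Output.} Return $(\pi^t,U^t)$ for an independent uniform index $t\in[T]$.

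\subsection{Performance Guarantee of R-GPI}

Put $L=\log(1/\delta)+\log\log(16H^2/\Delta)$.

\begin{theorem}\label{thm:pac}
R-GPI is $\delta$-PAC.
\end{theorem}

\begin{theorem}\label{thm:pos}
On a positive instance, R-GPI satisfies $\E\tau=O\big((H^2L+H^4S^2A)/\Delta^2\big)$.
\end{theorem}

\begin{theorem}\label{thm:neg}
On a negative instance, R-GPI satisfies $\E\tau=O\big(H^4SA(L+S)/\Delta^2\big)$.
\end{theorem}

These bounds imply \eqref{P} and \eqref{N}. Indeed $H^2/\Delta\le H^3/\Delta^2$, so the
iterated logarithm in $L$ is absorbed by the last two terms of \eqref{P} and by the last
term of \eqref{N}. Each episode needs at most one backward induction.

\textbf{Sketch Proof of Theorems \ref{thm:pac}, \ref{thm:pos}, \ref{thm:neg}.} The
output $(\pi,U)$ of the oracle satisfies $\E(V^*-U)_+\le\gamma\epsilon$ and
$\E(U-V^\pi)_+\le19\epsilon$. By Markov's inequality, the first estimate makes the answer
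\None{} reliable. Together, the two make every sufficiently long phase stop with
probability at least $3/4$. The cost of a phase only doubles, so $\E\tau$ is bounded by
a geometric series. Appendix~\ref{app:main} gives the full proof.

\subsection{Performance Guarantee of BEE-GPI}

Appendix~\ref{app:bee} recalls BEE-GPI and proves the following. Here $S\ge2$ and
$\Lambda=\log(2SAH^2/\Delta)$.

\begin{theorem}\label{thm:bee}
BEE-GPI is $\delta$-PAC. On positive and on negative instances, respectively, it satisfies
\[
\E\tau=O\Big(\frac{H^2\log\frac1\delta+H^4S^2A\Lambda}{\Delta^2}\Big),\qquad
\E\tau=O\Big(\frac{H^4SA\log\frac1\delta+H^4S^2A\Lambda}{\Delta^2}\Big).
\]
\end{theorem}

A term of order $H^4S^2A\Lambda/\Delta^2$ also occurs in both computations of
\cite[Appendix B.1]{LC26}. In the positive case it is the term marked $\dagger2$. It is
lost there when the final estimates are added up.

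\section{A Sample Complexity Lower Bound for BEE-GPI}

The product $S^2\log(1/\Delta)$ in Theorem~\ref{thm:bee} cannot be removed.

\begin{theorem}\label{thm:lower}
For every even $S$ there is a Markov decision process with $H=2$ and $A=1$ such that,
for every $\delta$ and for either choice $\mu_0=V^*\pm\Delta$, BEE-GPI satisfies
\[
\liminf_{\Delta\to0}\frac{\Delta^2\,\E\tau}{\log(1/\Delta)}\ge\frac{S^2}{54}.
\]
\end{theorem}

Each of \eqref{P} and \eqref{N} would make the left side $O(S)$, so neither holds for
BEE-GPI with an absolute constant. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

The upper bounds stated in \cite{LC26} follow from independent restarts and two
first-moment estimates for optimistic planning. We have not revisited the lower bounds
of that paper. R-GPI discards data and its constants are not tuned, so we make no claim
about its empirical performance.

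\appendix

\section{Performance Guarantee of R-GPI}\label{app:main}

We use Hoeffding's inequality \cite{Hoe63}: for i.i.d.\ $X_i\in[0,R]$ and $y>0$,
\begin{equation}\label{eq:hoef}
\Pr\Big(\max_{n\le N}\sum_{i\le n}(X_i-\E X_i)\ge y\Big)\le e^{-2y^2/(NR^2)},
\end{equation}
and likewise for the lower tail. The maximum is needed only in Appendix~\ref{app:bee}.
The one auxiliary result is the following lemma, proved in Section~\ref{app:lemma}.

\begin{lemma}\label{lem:oracle}
Let $(\pi,U)$ be the output of \textsc{Explore}$(m,\gamma)$, and let
$\epsilon=\epsilon(m,\gamma)$. Then
\[
\E(V^*-U)_+\le\gamma\epsilon\qquad\text{and}\qquad\E(U-V^\pi)_+\le19\epsilon.
\]
In particular, $\E(V^*-V^\pi)\le20\epsilon$.
\end{lemma}

\subsection{Proof of Main Theorems}

Each phase uses fresh data. Probabilities that concern one phase are conditional on
reaching it.

\begin{proof}[Proof of Theorems \ref{thm:pos} and \ref{thm:neg}]
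We define \emph{long} phases, and show that a long phase stops with probability at least
$3/4$.

On a positive instance, call phase $k$ long if $\epsilon(2^k,1)\le\Delta/320$ and
$\rho_k\le\Delta/4$. By Lemma~\ref{lem:oracle} and Markov's inequality,
$V^*-V^{\pi_k}>\Delta/2$ has probability at most $1/8$. Otherwise
$V^{\pi_k}\ge\mu_0+2\rho_k$, and by \eqref{eq:hoef} the verification fails with
probability at most $\delta_k^2\le1/16$.

On a negative instance, call phase $k$ long if $\epsilon(2^k,\delta_k)\le\Delta/320$.
If such a phase does not stop, then $U_k\ge V^*+\Delta/2$. Since $V^*$ is at least the
value of any policy, Lemma~\ref{lem:oracle} gives $\E(U_k-V^*)_+\le19\Delta/320$. So
this has probability at most $1/8$.

Let $K$ be the last index that is not long, with $K=0$ if there is none. Phase $k$ uses
at most $3SA2^k$ episodes, and phase $K+1+i$ is reached with probability at most
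$4^{-i}$. Hence
\[
\E\tau\le3SA\Big(\sum_{k=1}^K2^k+\sum_{i\ge0}2^{K+1+i}4^{-i}\Big)\le18\,SA2^K.
\]
If $K=0$ we are done, as $\Delta\le H$. Otherwise, because phase $K$ is not long,
\[
SA2^K\le\frac{320^2}{\Delta^2}\cdot
\begin{cases}
H^4S^2A+H^2\log(4K^2/\delta)&\text{on a positive instance,}\\
H^4S^2A+H^4SA\log(4K^2/\delta)&\text{on a negative instance.}
\end{cases}
\]
It remains to handle $\log K$. After division by $SA$, both cases read
$2^K\le u+v\log K$ with $v=O(H^4/\Delta^2)$. If $2^K\le2u$, the theorems follow. If not,
then $2^K\le2v\log K\le2v\,2^{K/2}$, so $K\le2\log_2(2v)$. Thus
$\log K=O(\log\log(16H^2/\Delta))$, and the theorems follow again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pac}]
As $\E\tau<\infty$, the algorithm stops almost surely. By \eqref{eq:hoef}, phase $k$
outputs a policy of value below $\mu_0$ with probability at most $\delta_k^2$. On a
positive instance, it outputs \None{} only if $V^*-U_k>\epsilon(2^k,\delta_k)$. By
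Lemma~\ref{lem:oracle} and Markov's inequality, this has probability at most $\delta_k$.
The total error probability is at most $2\sum_k\delta_k=\pi^2\delta/12<\delta$.
\end{proof}

\subsection{Proof of the Auxiliary Lemma}\label{app:lemma}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Put $\eta=\sqrt{\beta/m}$, so that $\epsilon=H^2\eta$. For each triple $x$, draw an
i.i.d.\ sequence from $p_x$ in advance, and let the $i$-th visit to $x$ reveal its $i$-th
term. Then $\hat p_{x,n}$ is defined for every level $n$, and so is the part of its error
that the bonus does not cover,
\[
Z_{x,n}=\big(\TV(\hat p_{x,n},p_x)-b(n)\big)_+ .
\]
Note that $Z_{x,0}=0$. For every $f$ with values in $[0,H]$, and in particular for
$f=\oV_{h+1}$,
\begin{equation}\label{eq:step}
-HZ_{x,n}\le\hat p_{x,n}f+Hb(n)-p_xf\le H\big(2b(n)+Z_{x,n}\big).
\end{equation}

\textbf{The uncovered error.} Let $n=2^jm\ge1$ be a level, with $j\in\mathbb Z$. Apply
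\eqref{eq:hoef} to each of the $2^S$ sets of states, and integrate the tail:
\[
\E Z_{x,n}\le2^S\int_0^\infty e^{-2n(b(n)+y)^2}dy
\le2^Se^{-2\beta-2|j|}\sqrt{\frac{\pi}{8n}}\le\frac{\gamma e^{-2|j|}}{2\sqrt n}.
\]
Summing over the levels gives
\begin{equation}\label{eq:Z}
\sum_n\max\Big\{1,\frac nm\Big\}\E Z_{x,n}
\le\frac{\gamma}{2\sqrt m}\sum_{j\in\mathbb Z}\big(\sqrt2\,e^{-2}\big)^{|j|}\le\gamma\eta.
\end{equation}

\textbf{First inequality.} Fix an episode $t$, and let $x=(h,s,\pi_h^*(s))$. The left half
of \eqref{eq:step} gives
\[
(V_h^*-\oV_h)_+(s)\le HZ_{x,n_x}+p_x(V_{h+1}^*-\oV_{h+1})_+ .
\]
(If $\overline Q_h(s,\pi_h^*(s))$ is truncated at $H$, the left side is $0$.) Let $d(x)$
be the probability that $\pi^*$ visits $x$. Unrolling to $\oV_H=V_H^*$, we get
\[
(V^*-U^t)_+\le H\sum_xd(x)\sum_nZ_{x,n}.
\]
The right side does not depend on $t$. The weights $d(x)$ are deterministic and sum to
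$H$, so by \eqref{eq:Z} its mean is at most $H^2\gamma\eta=\gamma\epsilon$.

\textbf{Second inequality.} For $x=(h,s,\pi_h^t(s))$, the right half of \eqref{eq:step}
gives
\[
(\oV_h-V_h^{\pi^t})(s)\le H\big(2b(n_x)+Z_{x,n_x}\big)+p_x(\oV_{h+1}-V_{h+1}^{\pi^t}).
\]
Charge $2b(n)+Z_{x,n}$ for each visit to $x$ made at level $n$. Unrolling to
$\oV_H=V_H^{\pi^t}$, we get
\begin{equation}\label{eq:charge}
(U^t-V^{\pi^t})_+\le H\,\E[\text{charge of episode }t\mid\text{earlier episodes}].
\end{equation}
A triple is visited at most once at level $0$, and at most $n$ times at level $n\ge1$.
We bound the total charge of the $T=SAm$ episodes in three parts.
\begin{itemize}
\item By \eqref{eq:Z}, the terms $Z_{x,n}$ have expected total at most
$SAH\cdot m\eta=TH\eta$.
\item At a level $n=2^jm\ge m$ we have $b(n)\le\eta$, since $\beta+j\le2^j\beta$. There
are $TH$ visits, so these bonuses total at most $TH\eta$.
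\item At a level $n=2^{-i}m<m$ we have $nb(n)\le m\eta\sqrt{(1+i)2^{-i}}$, and
$\sum_{i\ge1}\sqrt{(1+i)2^{-i}}\le\sum_{i\ge1}(1+i/2)2^{-i/2}<7$. Also $b(0)\le m\eta$.
These bonuses total at most $SAH\cdot8m\eta=8TH\eta$.
\end{itemize}
The expected total charge is therefore at most $(1+2\cdot9)TH\eta$. Averaging
\eqref{eq:charge} over $t$ gives $\E(U-V^\pi)_+\le19H^2\eta=19\epsilon$.
\end{proof}

\section{Performance Guarantee of BEE-GPI}\label{app:bee}

\textbf{The algorithm of \cite{LC26}.} For phase $k$, put $\ell_k=\log(2SAH3^k)$,
$D_k=2^k(H+1)^2SA$, and
\begin{align*}
\beta_k(n)&=\ell_k+(S-1)\log\big(e(1+\tfrac n{S-1})\big),&
T_k^{\rm ee}&=D_k\big(\ell_k+S\log(D_kS\ell_k)\big),\\
\sigma_k(N)&=H\sqrt{\log\big(2\cdot5^k(\log_22N)^2/\delta\big)/N},&
T_k^{\rm et}&=100\cdot2^k\big(\log\tfrac{5^k}\delta+\log\log(24H^22^k)\big).
\end{align*}
Suppose that $x$ has had $n$ exploration visits, counted over all phases. Its confidence
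set is $\{q:n\,\KL(\hat p_{x,n},q)\le\beta_k(n)\}$, or the whole simplex if $n=0$.
Backward induction that maximizes over these sets yields a value $\oV$ and a greedy policy
$\pi$. Minimizing over them along $\pi$ yields $\uV$. The algorithm explores with $\pi$,
recomputing after each episode, until one of the following holds:
\[
\text{(i) }\uV-0.01(\oV-\uV)>\mu_0,\qquad\text{(ii) }\oV<\mu_0,\qquad
\text{(iii) it has explored for }\lfloor T_k^{\rm ee}\rfloor\text{ episodes in total.}
\]
In case (i) it runs $\pi$ for up to $\lfloor T_k^{\rm et}\rfloor$ separate episodes, and
outputs $\pi$ as soon as the mean of the first $N$ returns is at least
$\mu_0+\sigma_k(N)$. In case (ii) it outputs \None{} if $3^{-k}<\delta/10$. If there is
no output, phase $k+1$ begins.

\textbf{Concentration.} We use \cite[Proposition 1]{Jon20}. It states that if $\hat p_n$
are the empirical laws of an i.i.d.\ sequence from a law $p$ on $S$ points, then with
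probability at least $1-\gamma$,
\[
n\,\KL(\hat p_n,p)\le\log(1/\gamma)+(S-1)\log\big(e(1+\tfrac n{S-1})\big)
\quad\text{for all }n\ge1.
\]
Draw the exploration transitions in advance, as in Section~\ref{app:lemma}. Let $G_k$ be
the event that $n\,\KL(\hat p_{x,n},p_x)<\beta_k(n)$ for all $x$ and all $n\ge1$. A union
bound gives $\Pr(G_k^c)\le3^{-k}$.

\begin{proof}[Proof of Theorem \ref{thm:bee}]
Call the current sets \emph{valid} if each contains its $p_x$, and call an exploration
episode valid if it starts with valid sets. Validity is determined by the past, and on
$G_k$ it holds throughout phase $k$. With valid sets, backward induction gives
$\uV\le V^\pi\le V^*\le\oV$, and hence the following.
\begin{itemize}
\item On a positive instance, (ii) fails. Rule (i) reads $101(\uV-\mu_0)>\oV-\mu_0$, so it
implies $V^\pi\ge\mu_0+\Delta/101$. If (i) fails, then $1.01(\oV-\uV)\ge\oV-\mu_0\ge\Delta$.
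\item On a negative instance, (i) fails. If (ii) fails, then $\oV-\uV\ge\Delta$.
\end{itemize}

\textbf{Counting valid episodes.} Now put $\eta=\Delta/(8H^2)$. Let $m_k$ be the least
positive integer such that $2\beta_k(n)\le\eta^2n$ for all $n\ge m_k$. The inequality
$\log y\le\lambda y+\log(1/\lambda)$ with $\lambda=\eta^2/(4S)$ gives
$m_k=O(H^4(k+S\Lambda)/\Delta^2)$.

For a visit to a triple with $n$ earlier visits, charge
$g(n)=\eta\sqrt{m_k/\max\{n,1\}}$ if $n<m_k$, and $g(n)=0$ otherwise. By Pinsker's
inequality $\TV\le\sqrt{\KL/2}$, the set of that triple has $\TV$-diameter at most
$\eta+g(n)$ in phases $1,\dots,k$. For a valid episode in these phases, unroll
$\oV-V^\pi$ and $V^\pi-\uV$ as in \eqref{eq:charge}:
\[
4H^2\eta=\Delta/2\le\oV-\uV\le2H\big(H\eta+\E[\text{charge of the episode}\mid\text{past}]\big).
\]
So each such episode has conditional expected charge at least $H\eta$. On every run, the
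total charge is at most $SAH\sum_ng(n)\le3SAH\eta m_k$. The expected number of valid
episodes in phases $1,\dots,k$ is therefore at most
\[
M_k:=3SAm_k=O\big(H^4SA(k+S\Lambda)/\Delta^2\big).
\]
By the same argument, phase $k$ has at most $M_k$ valid episodes in expectation,
conditionally on being reached.

\textbf{Late phases are rare.} Let $K=\lceil\log_2(cH^2/\Delta^2)\rceil$ for a large
absolute constant $c$, and let $k\ge K$. Then
$T_k^{\rm ee}\ge cH^4SA(k+S\Lambda)/\Delta^2\ge24M_k$. To end by (iii), phase $k$ needs
at least $T_k^{\rm ee}-1-T_{k-1}^{\rm ee}\ge T_k^{\rm ee}/3$ exploration episodes. By
Markov's inequality, it has that many valid ones with conditional probability at most
$1/8$. Next, $N=\lceil2^k\log(5^k/\delta)\rceil\le T_k^{\rm et}$ satisfies
$\sigma_k(N)=O(H2^{-k/2})$, which is at most $\Delta/202$ for large $c$. By
\eqref{eq:hoef}, a policy of value at least $\mu_0+\Delta/101$ is then rejected with
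probability at most $1/8$.

Put $K'=K$ on a positive instance, and $K'=K+\lceil\log_3(10/\delta)\rceil$ on a negative
one. For $k\ge K'$, phase $k$ stops unless $G_k$ fails or one of these two events occurs.
So the probability $P_k$ of reaching phase $k$ satisfies $P_{k+1}\le3^{-k}+P_k/4$. As
$K'\ge3$, induction gives $P_{K'+i}\le3^{-i}$.

\textbf{Sample complexity.} Phase $k$ uses at most
\[
W_k:=T_k^{\rm ee}+T_k^{\rm et}
=O\Big(2^k\big[H^2S^2A(k+\log(SAH))+\log\tfrac1\delta\big]\Big)
\]
episodes. On a positive instance, $\E\tau\le\sum_kP_kW_k$. This is the first bound,
because $2^K=O(H^2/\Delta^2)$ and $K+\log(SAH)=O(\Lambda)$. On a negative instance,
phase $k$ consists only of valid exploration episodes when $G_k$ holds. Hence
\[
\E\tau\le M_{K'}+\sum_{k>K'}P_kM_k+\sum_{k\ge1}3^{-k}W_k
=O\big(H^4SA(K'+S\Lambda)/\Delta^2\big),
\]
which is the second bound.

\textbf{Correctness.} The algorithm stops almost surely, as $\E\tau<\infty$. A wrong
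\None{} requires $G_k^c$ for some $k$ with $3^{-k}<\delta/10$, which has probability at
most $0.15\delta$. Suppose that phase $k$ accepts a policy of value below $\mu_0$ at some
$N\in[2^{i-1},2^i)$. Then a centered partial sum of its returns exceeds
$H\sqrt{2^{i-1}\log(2\cdot5^ki^2/\delta)}$. By \eqref{eq:hoef}, this has probability at
most $\delta/(2\cdot5^ki^2)$. These probabilities sum over $i,k\ge1$ to
$\pi^2\delta/48<0.21\delta$.
\end{proof}

\section{Proof of Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let the initial law and all transition laws be uniform. Let $r_1=0$, and let $r_2$ be the
indicator of a set $B$ of $S/2$ states. Then $V^*=1/2$. There is only one policy, so the
exploration trajectories form an i.i.d.\ sequence, which we take to be the same for all
$\mu_0$. Let $I_t$ be the interval $[\uV,\oV]$ computed from the first $t$ trajectories
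with the sets of phase $1$. Later phases have larger sets, and neither (i) nor (ii) can
hold while $\uV\le\mu_0\le\oV$. Hence $\tau\ge\inf\{t:\mu_0\notin I_t\}$.

Put $\theta_t=S\sqrt{(\log t)/t}$. Almost surely, as $t\to\infty$, each triple $x$ of
round $1$ has $n\sim t/S$ visits, and $\hat p_{x,n}(B)\to1/2$. Its KL radius satisfies
\[
\beta_1(n)/n\sim S(S-1)(\log t)/t\ge\theta_t^2/2.
\]
Rescale $\hat p_{x,n}$ on $B$ and on its complement to get a law $q$ with
$q(B)=\hat p_{x,n}(B)\pm\theta_t/5$. For large $t$,
\[
\KL(\hat p_{x,n},q)\le\frac{(\theta_t/5)^2}{q(B)(1-q(B))}\le\frac{\theta_t^2}{5},
\]
so both choices of $q$ lie in the confidence set. Combining them with the empirical
initial law shows that $I_t$ contains every point within $\theta_t/5$ of the mean return.
By the law of the iterated logarithm, the mean return is $1/2+o(\theta_t)$. So almost
surely there is a $t_0\ge3$ such that
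\[
I_t\supseteq[\tfrac12-\theta_t/6,\ \tfrac12+\theta_t/6]\qquad\text{for all }t\ge t_0.
\]

Let $t_\Delta=S^2\log(1/\Delta)/(36\Delta^2)$. For small $\Delta$ we have
$\theta_t/6\ge\Delta$ on $[3,t_\Delta]$, so $\mu_0\in I_t$ for $t_0\le t\le t_\Delta$. On
$G_1$, every $p_x$ is interior to its confidence set within the simplex, so $1/2$ is
interior to every $I_t$. For small $\Delta$, the finitely many $I_t$ with $t<t_0$ then
contain $\mu_0$ as well. Thus $\liminf_{\Delta\to0}\tau/t_\Delta\ge1$ almost surely on
$G_1$. Since $\Pr(G_1)\ge2/3$, Fatou's lemma completes the proof.
\end{proof}

\end{document}
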